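# A Short Proof of Large-Panel Stability under Outcome Feedback

Claude

*Autonomous unpublished manuscript*

**Abstract**

When a score allocates durable capital, repeated least-squares retraining on a fixed panel follows a random linear recurrence. Livdan, Maciel, and Schürhoff (2026) prove that sufficiently large panels are stable whenever the population economy is stable. This paper gives a one-page proof. Eliminating capital leaves a scalar renewal equation for the slope. A running maximum bounds its solution, and the variance of a regression coefficient bounds the cost of sampling error. The argument covers all admissible parameters at once and gives an explicit sufficient panel size. A separate argument proves the matching lower bound on the Lyapunov exponent, which those authors conjectured.

&nbsp;

A lender that re-estimates its scoring rule each year keeps encountering the effects of its old rules. Earlier loans built capital, some of that capital survives, and the new regression credits its returns to borrowers' current characteristics. With infinitely many borrowers, one number, the effective feedback gain, determines whether this process settles down. With finitely many, every borrower's capital is a state variable, and stability depends on a long product of large, dependent random matrices.

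Livdan, Maciel, and Schürhoff (2026), henceforth LMS, connect these two descriptions in their Theorem 9. As the panel grows, its top Lyapunov exponent is asymptotically at most the population growth rate. Large panels are therefore stable below the population frontier. LMS label none of their theorems as the main one. I take Theorem 9 as the main mathematical result, since it concludes their analysis and has their longest proof. Their conceptual starting point is the structure theorem for static feedback. I include a proof of that result too, but its original proof is already elementary and I claim no improvement on it.

The simplification comes from the order of the steps. LMS first let the panel grow over a fixed number of periods, then study the limiting operators, and finally return to finite panels. Here the panel stays fixed. Each new slope is a weighted sum of earlier slopes, with weights given by regressions of past features on current features. After discounting at a suitable rate, the population weights sum to at most one. Apart from a vanishing contribution of initial capital, the largest discounted slope to date can then grow only through sampling error in the weights. That error has mean of order $n^{-1/2}$ in a panel of size $n$.

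The same scalar equation also controls blocks whose length grows with the panel. Joining such blocks gives the opposite inequality and proves Conjecture 1 of LMS. The proof of stability does not use this extension.

**Related literature.** Perdomo et al. (2020) introduce performative stability, and Brown, Hod, and Kalemaj (2022) allow deployments to act through an inherited state. The model, the stability theorem, and the conjecture studied here are due to LMS. I know of no proof of the theorem other than theirs and no earlier proof of the conjecture. LMS also substitute out capital, in Step 2 of their proof, but only after passing to the deterministic limit.

The tools are classical. Discounting a renewal kernel so that it has unit mass is standard in renewal theory (Feller, 1968). Bounding a delay equation through its running maximum is the method of Halanay (1966). Discrete versions appear in Liz, Ivanov, and Ferreiro (2003) and Chen and Li (2023), and Appleby and Patterson (2016) use running maxima for Volterra summation equations. The passage from a negative exponent to a stationary solution follows Brandt (1986) and Bougerol and Picard (1992).

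The lower bound borrows the idea of using noise to join expanding blocks from Ledrappier and Young (1991) and Froyland, González-Tokman, and Quas (2015). The latter paper also bounds expected logarithms by factoring polynomials. These papers treat absolutely continuous perturbations of matrices of fixed size. Here the dimension grows and each matrix depends on a single random vector, so the required estimate is proved directly.

## 1 Retraining with Durable Allocations

This section states the finite-panel model of LMS and its population frontier.

### 1.1 Setup

There are $n\ge2$ independent units. Each unit's centered fundamental is a stationary Gaussian AR(1) process with variance $\sigma_\theta^2$ and persistence $\phi\in[0,1)$. Its feature is the fundamental plus Gaussian noise of variance $\sigma_\eta^2$. Its outcome is the fundamental, plus $\beta$ times its capital, plus a Gaussian shock. Feature noise and outcome shocks are centered, i.i.d. over time, and independent of each other and of fundamentals. Capital survives at rate $\delta\in[0,1)$, and investment is $\gamma$ times the demeaned score. Assume $\beta,\gamma\ge0$ and write

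$$
k=\beta\gamma,\qquad V=\sigma_\theta^2+\sigma_\eta^2>0,\qquad \rho=\sigma_\theta^2/V,\qquad d=\delta\phi .
$$

Express demeaned cross-sections in a fixed orthonormal basis of $\mathbf 1^\perp$. Fundamentals, feature noise, features, outcome shocks, and capital become vectors $\theta_t$, $\eta_t$, $x_t=\theta_t+\eta_t$, $\varepsilon_t$, and $K_t$ in $\mathbb R^{n-1}$. By Gaussian rotation invariance, the coordinates of $(\theta_t,\eta_t,\varepsilon_t)_{t\in\mathbb Z}$ are $n-1$ independent copies of the single-unit process.

The modeler deploys slope $\lambda_t$ and re-estimates it by OLS with an intercept:

$$
K_t=\delta K_{t-1}+\gamma\lambda_tx_t,\qquad
\lambda_{t+1}=\beta\frac{\langle x_t,K_t\rangle}{|x_t|^2}+g_t,\qquad
g_t=\frac{\langle x_t,\theta_t+\varepsilon_t\rangle}{|x_t|^2}. \tag{1}
$$

Let $W_t=(\lambda_t,K_{t-1})\in\mathbb R^n$ and let $e_1$ be the first coordinate vector. Then

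$$
W_{t+1}=B_tW_t+g_te_1,\qquad
B_t=\begin{pmatrix}k&\beta\delta\,x_t'/|x_t|^2\\ \gamma x_t&\delta I_{n-1}\end{pmatrix}. \tag{2}
$$

This is the reduced recurrence (96) of LMS. We have $\|B_t\|\le k+\delta+\gamma|x_t|+\beta\delta/|x_t|$ and $|g_t|\le|\theta_t+\varepsilon_t|/|x_t|$. Since $|x_t|^2/V\sim\chi^2_{n-1}$, both $\log^+\|B_t\|$ and $\log^+|g_t|$ are integrable. With $P_t=B_t\cdots B_1$, the top Lyapunov exponent is

$$
\gamma_{L,n}=\lim_{t\to\infty}\frac1t\,\mathbb E\log\|P_t\|\in[-\infty,\infty). \tag{3}
$$

The limit exists by subadditivity. Throughout, $\log0=-\infty$.

### 1.2 The population frontier

The population matrix of LMS has characteristic polynomial $\Pi(\mu)=(\mu-k)(\mu-d)-k\rho d$. Its roots are real and nonnegative. Let $\mu_1$ be the larger one, and define the population growth factor and the effective gain by

$$
r_*=\max\{\mu_1,\delta\},\qquad \kappa=k\Big(1+\frac{\rho d}{1-d}\Big).
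$$

The feature has autocorrelations $c_0=1$ and $c_j=\rho\phi^j$ for $j\ge1$. For $r>d$, summing a geometric series gives

$$
F(r):=\sum_{j\ge0}\frac{k\delta^jc_j}{r^{j+1}}
=\frac kr\Big(1+\frac{\rho d}{r-d}\Big)
=1-\frac{\Pi(r)}{r(r-d)}. \tag{4}
$$

Thus $F(r)$ is the total influence of past slopes on the next one, discounted at rate $r$. On its domain, $F$ is nonincreasing, and $F(r)\le1$ for $r\ge\mu_1$, with equality at $r=\mu_1$. Also $F(1)=\kappa$.

If $\mu_1\ge1$, then $\kappa=F(1)\ge F(\mu_1)=1$. If $\kappa>1$, then $\Pi(1)<0$. Hence

$$
\kappa<1\ \Longrightarrow\ r_*<1,\qquad\qquad \kappa>1\ \Longrightarrow\ r_*>1. \tag{5}
$$

## 2 Stability in Large Panels

### 2.1 The stability theorem

Parts (ii) and (iii) of the following result are Theorem 9 of LMS, including the conclusions it takes from their Theorem 8. Part (i) is a finite-panel bound from which they follow.

**Theorem 1** (Large-panel stability)**.** *In the economy of Section 1.1, the following statements hold.*

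*(i) For every $n\ge4$ and every $r$ with $r\ge\mu_1$ and $r>\delta$,*

$$
\gamma_{L,n}\le\log r+\frac{k\delta}{r(r-\delta)\sqrt{n-3}}. \tag{6}
$$

*(ii) Consequently, $\limsup_{n\to\infty}\gamma_{L,n}\le\log\max\{\mu_1,\delta\}$.*

*(iii) If $\kappa<1$, then $\gamma_{L,n}<0$ for all sufficiently large $n$. For each such $n$, recurrence (2) has a unique stationary solution. It is causal and ergodic, and is given by the almost surely convergent series*

$$
W_t^*=g_{t-1}e_1+\sum_{j\ge1}B_{t-1}\cdots B_{t-j}\,g_{t-j-1}e_1. \tag{7}
$$

*The difference between any two solutions driven by the same shocks tends to zero almost surely.*

The bound makes "sufficiently large" explicit. For any $r\in(r_*,1)$, it is enough that

$$
n>3+\Big(\frac{k\delta}{r(r-\delta)\log r}\Big)^2 .
$$

For example, the LMS calibration $\rho=0.5$, $\delta=0.8$, $\phi=0.875$, $k=0.3$ has $\mu_1\approx0.881$. Taking $r=0.9$ proves stability for every $n\ge644$. Their simulations indicate that this threshold is conservative.

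### 2.2 Comparison with the original proof

The original proof has three stages. The first rescales the matrices, represents a fixed block through the square root of a Gram matrix, and establishes convergence and uniform integrability of its log norm. The second realizes the limit in an infinite-dimensional Hilbert space and computes its growth from synthesis and analysis bounds and a Jordan form. The third uses subadditivity to exchange the limits in time and panel size. The case $\delta=0$ is handled separately.

The proof in Appendix A replaces all three stages by the pathwise inequality (A.4) and one regression variance. It constructs no limiting system and needs no separate cases. The variance is computed at one pair of dates at a time, so dependence among the regression coefficients never has to be controlled.

## 3 The Large-Panel Limit

This section shows that the bound in Theorem 1(ii) is exact. Write $a_t=\mathbb E\log\|P_t\|$. From here on, $C$ denotes a finite constant that may change from line to line. It depends on the primitives but not on $n$ or on any date.

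The scalar equation first gives growth at the population rate over long blocks.

**Lemma 1** (Growth over long blocks)**.** *Suppose $k,\delta>0$. For $n\ge4$ and integers $1\le T\le n^{1/4}$, $a_T\ge T\log r_*-C$.*

As LMS emphasize, one block may contract the direction that the previous block expanded. Two intervening periods of Gaussian variation limit the expected loss.

**Lemma 2** (Cost of joining blocks)**.** *Suppose $k,\delta>0$. For $n\ge4$ and all $s,t\ge1$, $a_{s+t+2}\ge a_s+a_t-C\log n$.*

A loss of order $\log n$ once every $n^{1/4}$ periods vanishes per period as the panel grows. This proves Conjecture 1 of LMS.

**Theorem 2** (Limit of the Lyapunov exponent)**.** *As $n\to\infty$ with the primitives fixed,*

$$
\gamma_{L,n}\longrightarrow\log\max\{\mu_1,\delta\}. \tag{8}
$$

*In particular, if $\kappa>1$, then $\gamma_{L,n}>0$ for all sufficiently large $n$.*

## 4 Static Feedback

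For completeness, this section records the structure theorem, which is Theorem 1 of LMS. It is independent of the preceding sections, and the proof in the appendix condenses theirs.

Let $u(x)=\mathbb E[\theta\mid x]$ be the posterior mean of a square-integrable fundamental. Deploying score $s$ adds $f(s)$ to the outcome. Population retraining maps a score $m$, with $f(m)$ square integrable, to $\mathcal Tm=u+f(m)$. A score is stable if $\mathcal Tm=m$ almost surely.

**Theorem 3** (Structure, due to LMS)**.** *Suppose $f$ is differentiable and $f'\le\kappa^+<1$.*

*(i) The map $h(s)=s-f(s)$ is a strictly increasing bijection of $\mathbb R$. Its inverse $\Phi$ is strictly increasing, Lipschitz with constant $1/(1-\kappa^+)$, and differentiable with $\Phi'=1/(1-f'\circ\Phi)>0$.*

*(ii) Up to null sets, the unique stable score is $m^*=\Phi(u)$.*

*(iii) If $\bar\kappa=\sup|f'|<1$, then $|\mathcal T^jm_0-m^*|\le\bar\kappa^{\,j}|m_0-m^*|$ pointwise for every square-integrable $m_0$ and every $j\ge1$.*

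## 5 Conclusion

The state of the retraining process grows with the panel, but all feedback passes through one estimated slope. Following that slope reduces large-panel stability to a bound on a sum of regression weights. With the additional estimate for joining blocks, it also shows that large panels have a negative exponent below the population frontier and a positive exponent above it.

Two questions raised by LMS are not settled here. One is the sign of the finite-panel exponent at $\kappa=1$. The other is almost-sure divergence of the forced state when the exponent is positive.

## Appendix A Proofs

**Proof of Theorem 1.** *Part (i).* Take any unit vector $(\lambda_1,K_0)$ and set $(\lambda_{t+1},K_t)=P_t(\lambda_1,K_0)$. This sequence solves (1) with $g_t$ replaced by zero, so

$$
K_t=\delta^tK_0+\gamma\sum_{j=0}^{t-1}\delta^j\lambda_{t-j}x_{t-j},\qquad
\lambda_{t+1}=\beta\frac{\langle x_t,K_t\rangle}{|x_t|^2}. \tag{A.1}
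$$

Put $z_t=r^{1-t}\lambda_t$, $w_j=k\delta^jr^{-j-1}$, and $R_{t,j}=\langle x_t,x_{t-j}\rangle/|x_t|^2$. Substituting the first equation into the second gives

$$
z_{t+1}=\sum_{j=0}^{t-1}w_jR_{t,j}\,z_{t-j}+\beta\Big(\frac\delta r\Big)^t\frac{\langle x_t,K_0\rangle}{|x_t|^2}. \tag{A.2}
$$

The last term has absolute value at most $b_t=\beta(\delta/r)^t/|x_t|$. Define

$$
D_t=\sum_{j\ge1}w_j|R_{t,j}-c_j|,\qquad M_t=\max\{1,|z_1|,\dots,|z_t|\}.
$$

Since $R_{t,0}=c_0$ and $\sum_jw_jc_j=F(r)\le1$, we have $\sum_jw_j|R_{t,j}|\le1+D_t$. Equation (A.2) and $M_1=1$ therefore give

$$
M_{t+1}\le(1+D_t+b_t)M_t\le\exp\sum_{s=1}^t(D_s+b_s). \tag{A.3}
$$

Now $|\lambda_{t+1}|\le r^tM_{t+1}$. Because $\delta<r$, (A.1) also gives $|K_t|\le r^tM_{t+1}\big(1+\frac\gamma r\sum_{s=1}^t|x_s|\big)$. The final bound in (A.3) does not depend on the initial unit vector, so

$$
\log\|P_t\|\le t\log r+\sum_{s=1}^tD_s+\sum_{s=1}^tb_s+\log\Big(2+\frac\gamma r\sum_{s=1}^t|x_s|\Big). \tag{A.4}
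$$

Take expectations. Since $|x_t|^2/V\sim\chi^2_{n-1}$, we have $\mathbb E|x_t|^{-2}=1/[V(n-3)]$, and hence $\sum_{s\ge1}\mathbb Eb_s<\infty$. By Jensen's inequality, the last term has expectation $O(\log t)$ for fixed $n$. The sequence $D_t$ is stationary. Dividing by $t$ and letting $t\to\infty$ gives

$$
\gamma_{L,n}\le\log r+\mathbb ED_1 .
$$

Finally, $x_{t-j}-c_jx_t$ is $N(0,V(1-c_j^2)I)$. It is jointly Gaussian with $x_t$ and uncorrelated with it, hence independent of it. Conditioning on $x_t$ yields

$$
\mathbb E(R_{t,j}-c_j)^2
=\mathbb E\frac{\langle x_t,x_{t-j}-c_jx_t\rangle^2}{|x_t|^4}
=\frac{1-c_j^2}{n-3}.
$$

By Cauchy–Schwarz,

$$
\mathbb ED_1\le\frac1{\sqrt{n-3}}\sum_{j\ge1}w_j=\frac{k\delta}{r(r-\delta)\sqrt{n-3}}. \tag{A.5}
$$

This proves (6).

*Part (ii).* In (6), let $n\to\infty$ and then $r\downarrow r_*$.

*Part (iii).* By (5) and part (ii), $\gamma_{L,n}<0$ for all large $n$. The remaining argument is the standard one for random recurrences. The theorem of Furstenberg and Kesten (1960) states that, for a stationary ergodic matrix sequence with $\mathbb E\log^+\|B_1\|<\infty$, $t^{-1}\log\|P_t\|$ converges almost surely to the limit (3). It applies because the primitive Gaussian process is stationary and ergodic. Applied to the transposed, time-reversed sequence, it gives the same limit for $j^{-1}\log\|B_{t-1}\cdots B_{t-j}\|$. Both products thus decay exponentially.

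By Borel–Cantelli, $\log^+|g_{t-j-1}|=o(j)$ almost surely, so (7) converges absolutely. Its sum solves (2). It is a fixed measurable function of past shocks, hence causal, stationary, and ergodic. Any stationary solution $W_t$ differs from the sum of the first $j$ terms of (7) by $B_{t-1}\cdots B_{t-j}W_{t-j}$. This tends to zero in probability, which proves uniqueness. Any two solutions differ at date $t+1$ by $P_t$ times their initial difference, and this tends to zero almost surely. □

&nbsp;

**Proof of Lemma 1.** Since $T<n-1$, some unit vector $K_0$ is orthogonal to $x_1,\dots,x_T$. Then $P_T(0,K_0)=\delta^T(0,K_0)$, so

$$
\|P_T\|\ge\delta^T\quad\text{almost surely.} \tag{A.6}
$$

This proves the lemma when $\mu_1\le\delta$.

Suppose $\mu_1>\delta$. Use the notation of the preceding proof with $r=\mu_1$ and $(\lambda_1,K_0)=(1,0)$. By (4), the numbers $\pi_j=w_jc_j$ sum to one. We have $\pi_0=k/r$, and from $j=1$ onward they are geometric with ratio $d/r$. With $q=\min\{k/r,\,1-d/r\}\in(0,1]$, it follows that

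$$
\pi_j\ge q\sum_{i\ge j}\pi_i\qquad\text{for all }j\ge0.
$$

Let $H_t=\sum_{s=1}^tD_s$ and consider the event $G=\{H_T\le q/4\}$. Because $K_0=0$, (A.3) holds without the terms $b_s$. Hence $M_{T+1}\le e^{1/4}<2$ on $G$.

On $G$ we also have $z_{t+1}\ge q-2H_t$ for $0\le t\le T$. This holds at $t=0$ because $z_1=1$. For $t\ge1$, (A.2) and induction give

$$
\begin{aligned}
z_{t+1}&\ge\sum_{j=0}^{t-2}\pi_jz_{t-j}+\pi_{t-1}-2D_t\\
&\ge(q-2H_{t-1})\sum_{j=0}^{t-2}\pi_j+q\sum_{j\ge t-1}\pi_j-2D_t\ \ge\ q-2H_t .
\end{aligned}
$$

Thus $\|P_T\|\ge\lambda_{T+1}\ge r^Tq/2$ on $G$. Markov's inequality and (A.5) give $\Pr(G^c)\le CT/\sqrt n$. Using (A.6) on $G^c$,

$$
a_T\ge T\log r+\log(q/2)-\frac{CT^2}{\sqrt n}\log(r/\delta).
$$

Since $T^2\le\sqrt n$, the lemma follows. □

&nbsp;

**Proof of Lemma 2.** Write $\log^-y=\max\{0,-\log y\}$. For a polynomial $p$, let $\|p\|$ be the sum of the absolute values of its coefficients. Note that $k>0$ implies $\beta,\gamma>0$.

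*Step 1. Variation at one date.* Let $\mathcal G_i=\sigma(\theta_l,\eta_l:l\ne i)$. The vector $x_i-\frac{\phi}{1+\phi^2}(\theta_{i-1}+\theta_{i+1})$ is uncorrelated with every $\theta_l$ and $\eta_l$ for $l\ne i$, so it is independent of $\mathcal G_i$. Its law is $N(0,\tau^2I)$, where

$$
\tau^2=\sigma_\eta^2+\sigma_\theta^2\,\frac{1-\phi^2}{1+\phi^2}>0 .
$$

For a $\mathcal G_i$-measurable unit vector $\omega$, write $x_i=\xi\omega+x^\perp$ with $x^\perp\perp\omega$. Given $\mathcal G_i$ and $x^\perp$, the scalar $\xi$ is Gaussian with variance $\tau^2$.

Suppose $|x_i|^2Y=p(\xi)$, where $p$ is a nonzero polynomial of degree at most three whose coefficients are determined by $\mathcal G_i$ and $x^\perp$. Then

$$
\mathbb E\log^-|Y|\le\mathbb E\log^-\|p\|+C\log n. \tag{A.7}
$$

To prove this, factor $p(\xi)=\alpha\prod_l(\xi-\zeta_l)$ over $\mathbb C$. We have $\|p\|\le|\alpha|\prod_l(1+|\zeta_l|)$ and $1+|\zeta_l|\le(1+|\xi|)(1+|\xi-\zeta_l|)$. Together with $|\xi|\le|x_i|$, these give

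$$
\frac1{|Y|}\le\frac{(1+|x_i|)^5}{\|p\|}\prod_l\Big(1+\frac1{|\xi-\zeta_l|}\Big).
$$

Jensen's inequality gives $\mathbb E\log(1+|x_i|)\le\log(1+\sqrt{nV})\le C\log n$. Since $|\xi-\zeta_l|\ge|\xi-\operatorname{Re}\zeta_l|$, the logarithm of each factor in the product has conditional mean at most

$$
\log2+\frac1{\tau\sqrt{2\pi}}\int_{-1}^1\log\frac1{|y|}\,dy\le C .
$$

This proves (A.7).

*Step 2. Reduction to one matrix entry.* We may assume that $a_s$ and $a_t$ are finite. Write $P_{s+t+2}=LB_{s+2}B_{s+1}P_s$, where $L=B_{s+t+2}\cdots B_{s+3}$ has the law of $P_t$. Choose a top right singular vector $u$ of $L$ and a top left singular vector $v$ of $P_s$, each of unit length and a measurable function of its matrix. Then

$$
\|P_{s+t+2}\|\ge\|L\|\,\|P_s\|\,|u'B_{s+2}B_{s+1}v| .
$$

It suffices to show that $\mathbb E\log^-|u'B_{s+2}B_{s+1}v|\le C\log n$. Set $y=B_{s+1}v$. Split $u=(u_0,\mathbf u)$, $v=(v_0,\mathbf v)$, and $y=(y_0,\mathbf y)$ into slope and capital coordinates.

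*Step 3. The first intervening date.* Take $i=s+1$. The vector $v$ is $\mathcal G_i$-measurable. Choose $\omega$ with $\mathbf v=|\mathbf v|\omega$, using a fixed unit vector if $\mathbf v=0$. By (2),

$$
|x_i|^2y_0=kv_0(\xi^2+|x^\perp|^2)+\beta\delta|\mathbf v|\,\xi .
$$

This polynomial has norm at least $k|v_0|+\beta\delta|\mathbf v|\ge\min\{k,\beta\delta\}>0$. By (A.7), $\mathbb E\log^-|y_0|\le C\log n$. In particular, $y_0\ne0$ almost surely.

*Step 4. The second intervening date.* Take $i=s+2$. Both $u$ and $y$ are $\mathcal G_i$-measurable. Choose $\omega$ with $\mathbf u=|\mathbf u|\omega$, with the same convention. By (2),

$$
|x_i|^2\,u'B_iy=(\xi^2+|x^\perp|^2)\big(\gamma y_0|\mathbf u|\,\xi+ku_0y_0+\delta\langle\mathbf u,\mathbf y\rangle\big)+\beta\delta u_0\langle\xi\omega+x^\perp,\mathbf y\rangle=:p(\xi).
$$

The coefficients of $\xi^3$ and $\xi^2$ show that

$$
|\mathbf u|\le\frac{\|p\|}{\gamma|y_0|},\qquad
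|u_0|\le\frac{\|p\|+\delta|\mathbf u|\,|y|}{k|y_0|}.
$$

Since $|y_0|\le|y|\le\|B_{s+1}\|$, adding these bounds gives

$$
1\le|u_0|+|\mathbf u|\le C\,\|p\|\,\|B_{s+1}\|/y_0^2 .
$$

Hence $p\neq0$ and $\log^-\|p\|\le C+\log^+\|B_{s+1}\|+2\log^-|y_0|$. The norm bound following (2) gives $\mathbb E\|B_{s+1}\|\le C\sqrt n$. Jensen's inequality and Step 3 then give $\mathbb E\log^-\|p\|\le C\log n$. A second application of (A.7) yields the bound required in Step 2. □

&nbsp;

**Proof of Theorem 2.** By Theorem 1(ii), it suffices to prove $\liminf_n\gamma_{L,n}\ge\log r_*$.

If $\delta=0$, then $r_*=k$ and the upper-left entry of $P_t$ is $k^t$. If $k=0$, then $r_*=\delta$ and either $\beta=0$ or $\gamma=0$. The matrices are then block triangular, and the lower-right block of $P_t$ is $\delta^tI$. In both cases $\|P_t\|\ge r_*^t$, which gives the bound.

Suppose $k,\delta>0$, and let $T=\lfloor n^{1/4}\rfloor$. Lemma 2 and induction give $a_{m(T+2)-2}\ge m(a_T-C\log n)$ for every $m\ge1$. Divide by $m(T+2)-2$, let $m\to\infty$, and apply Lemma 1:

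$$
\gamma_{L,n}\ge\frac{a_T-C\log n}{T+2}\ge\log r_*-C\,\frac{\log n}{n^{1/4}} .
$$

This proves (8). The final assertion follows from (5). □

&nbsp;

**Proof of Theorem 3.** By the mean value theorem, every difference quotient of $h$ is at least $1-\kappa^+>0$. The continuous function $h$ is therefore strictly increasing and unbounded in both directions, hence bijective. The difference quotients of $\Phi$ are the reciprocals of those of $h$, so they lie in $(0,1/(1-\kappa^+)]$. This gives monotonicity and the Lipschitz bound, and passing to the limit gives the derivative.

The equation $\mathcal Tm=m$ says $h(m)=u$, or $m=\Phi(u)$. This score is admissible, because $\Phi(u)$ and $f(\Phi(u))=\Phi(u)-u$ are square integrable.

In part (iii), $f$ is Lipschitz with constant $\bar\kappa$. Thus $\mathcal T$ preserves square integrability and $|\mathcal Tm-m^*|=|f(m)-f(m^*)|\le\bar\kappa|m-m^*|$. Iterating completes the proof. □
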